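\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{rk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\La}{\mathfrak{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}

\title{Ensemble controllability in logarithmic time of driftless analytic
Bloch equations with several dispersion parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to control an ensemble of Bloch equations without drift,
with bounded controls, when the control fields depend analytically on a parameter
ranging over an $m$-dimensional cube. We prove that every analytic profile of rotations
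can be realized with uniform error $\eps$ in time $O(\log(1/\eps))$ if and only if the
fields are nowhere collinear and their rotation invariants embed the cube. This order
is optimal and does not depend on $m$. Under the same conditions, an analytic target can be
matched exactly to order $n$ at a given parameter in time $O(n)$, whereas for the
Gevrey class of order $\gamma>1$ the optimal order is $(\log(1/\eps))^{1+m(\gamma-1)}$.
These results apply to the equation of magnetic resonance imaging with an inhomogeneous
radio frequency field. The upper bounds for uniform approximation remain true with a drift,
provided that the controls are unbounded and two control fields are everywhere independent.
\end{abstract}

\section{Introduction}

\subsection{Studied system, bibliography}

An ensemble is a continuum of control systems that differ by the value of some parameters
and receive the same input. Li and Khaneja \cite{LK1,LK2} showed, by means of Lie brackets,
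that ensembles of Bloch equations can be steered approximately between prescribed profiles.
A general theory for driftless ensembles is given in \cite{ABS}.

For a dispersion in the Larmor frequency $\omega$, Beauchard, Coron and Rouchon \cite{BCR}
found obstructions to exact controllability in finite time, and they compared the cost of two
approximate methods. The bracket construction uses about $2^N$ pulses to produce the monomial
$\omega^N$. Their Fourier method treats $N$ modes in a time proportional to $N$.
Here we ask whether such a linear cost is possible when several parameters are dispersed at once.

We consider the system
\begin{equation}\label{bloch}
\frac{\partial M}{\partial t}(t,\theta)=\Big(\sum_{j=1}^r u_j(t)B_j(\theta)\Big)\times M(t,\theta),
\qquad \theta\in\Theta:=[-1,1]^m,
\end{equation}
where $B_1,\dots,B_r$ are real analytic maps from a neighborhood of $\Theta$ to $\R^3$.
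In this bilinear system,
\begin{itemize}
\item the state is the profile $M(t,\cdot):\Theta\to\mathbb S^2$,
\item the control is a measurable function $u$ with values in the closed unit ball of $\R^r$.
\end{itemize}
A control of duration $T$ has a propagator $U:\Theta\to SO(3)$, defined by
$M(T,\theta)=U(\theta)M(0,\theta)$. The cube may of course be replaced by any box.

The main example is the equation of magnetic resonance imaging,
\begin{equation}\label{mri}
\frac{\partial M}{\partial t}=\big(\sigma u_1(t)e_1+\sigma u_2(t)e_2+(g(t)\cdot x)e_3\big)\times M .
\end{equation}
The position $x$ lies in a box of $\R^3$, and the radio frequency gain $\sigma$ lies in a compact
interval of $(0,+\infty)$. The controls are $u_1,u_2$ and the field gradient $g$. Thus $m=4$.
A second example, with $m=3$, is a spin driven by two quadratures of unknown gains
$\sigma_1,\sigma_2>0$ and unknown relative angle $\phi\in(0,\pi)$:
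\begin{equation}\label{quad}
B_1=\sigma_1e_1,\qquad B_2=\sigma_2(\cos\phi\, e_1+\sin\phi\, e_2).
\end{equation}

Efficient constructions are known when a single parameter enters linearly. The Shinnar--Le Roux
algorithm \cite{SLR} and quantum signal processing \cite{LYC2} produce any admissible trigonometric
polynomial of degree $N$ with $O(N)$ pulses. Composite pulses that cancel an amplitude error to
arbitrary order are studied in \cite{BHC,LYC1}, and time optimal pulses for the first orders are
computed in \cite{VD}.

The factorization behind \cite{SLR,LYC2} does not extend to several variables; see
\cite{RC,Nem}. For several parameters, one has the linearized analysis of \cite{PNM}, adiabatic
transfers between eigenstates with polynomial rates \cite{LBS}, and composite pulses of fixed
order \cite{TV}. We do not know of an earlier result giving the order of the control time for
general targets when $m\geqslant2$.

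\subsection{Controllability issues}

For a target $F:\Theta\to SO(3)$, let $T(F,\eps)$ be the infimum of the durations of the controls
whose propagator satisfies $|U-F|\leqslant\eps$ on $\Theta$. We say that $F$ is
\emph{reachable in logarithmic time} if $T(F,\eps)=O(\log(1/\eps))$ as $\eps\to0$.
An \emph{analytic target} is one that is real analytic near $\Theta$.

To describe an analytic target with accuracy $e^{-N}$, one needs about $N^m$ coefficients.
A control must in general switch at least that many times (Remark \ref{rk:switch}).
This suggests a control time of order $N^m$. We show that the true order is $N$.

Let
$$\I(\theta):=\Big(B_i(\theta)\cdot B_j(\theta),\ \det(B_i(\theta),B_j(\theta),B_k(\theta))\Big)_{i,j,k}$$
be the list of the rotation invariants of the fields, and consider the following condition.
\begin{itemize}
\item[(H)] For every $\theta\in\Theta$, the vectors $B_j(\theta)$ are not all collinear.
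The map $\I$ is injective on $\Theta$, and its differential is injective at every point of $\Theta$.
\end{itemize}
It holds for (\ref{mri}) and for (\ref{quad}).

\begin{thm}\label{main}
Every analytic target is reachable in logarithmic time for (\ref{bloch}) if and only if (H) holds.
Conversely, a target that is reachable in logarithmic time is analytic.
\end{thm}

The constant in $O(\log(1/\eps))$ depends on the fields and on the target, and hence on $m$.
The order does not. Constant targets, that is, robust gates, are a particular case. So are transfers
between analytic profiles $M_0,M_f:\Theta\to\mathbb S^2$: composing finitely many small rotations
along the homotopies $M_0(t\theta)$ and $M_f(t\theta)$, and one constant rotation, gives an
analytic $F$ with $FM_0=M_f$.

\subsection{Outline and open problems}

Section \ref{sec:lie} contains two algebraic lemmas. In section \ref{sec:lin}, we linearize
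(\ref{bloch}) along a trajectory of duration $O(d)$ that runs through a tree. We show that the
linearized system produces all the brackets of length at most $d$ simultaneously, at an exponential
cost in amplitude. In section \ref{sec:main}, a Newton iteration turns this into
Theorem \ref{main}.

In section \ref{sec:gevrey}, we prove that the logarithmic order is optimal. We also show that
the dimension reappears as soon as analyticity is relaxed: under (H), the optimal order in the
Gevrey class of order $\gamma$ is $(\log(1/\eps))^{1+m(\gamma-1)}$ (Theorem \ref{gevrey}).

Section \ref{sec:cons} gives two consequences. Under (H), all the error terms of order at most $n$
at a given parameter can be cancelled exactly in time $O(n)$ (Theorem \ref{jets}). A drift can be
added to the system if, as in \cite{BCR}, unbounded controls are allowed, and if two control
fields are everywhere independent (Theorem \ref{drift}). Section \ref{sec:comp} compares the
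method with earlier ones.

Two problems remain open. The first is the case of a drift that cannot be switched, together with
bounded controls. Our trajectory retraces each edge of the tree exactly, and a drift prevents this.
The second is the extension to systems with more than two levels, since section \ref{sec:lie}
uses identities that are specific to the cross product.

\medskip
We use the following notations. The products $x\cdot y$ and $x\times y$ are extended bilinearly to
$\C^3$, and $\wh x$ is the matrix of $y\mapsto x\times y$. We write $|\cdot|$ for the Hermitian norm
and for the operator norm, and $|k|=\sum k_i$ for a multi-index. Holomorphic functions are real at
real points, and holomorphic on a closed set means holomorphic near it. The letter $\D$ denotes a
bounded complex neighborhood of $\Theta$ on which the $B_j$ are holomorphic and bounded. The
positive constants $C,c$ may change from line to line.

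A \emph{word} of \emph{length} $L$ is the propagator of a piecewise constant control of duration $L$.
Lengths add under products, and the inverse of a word is a word of the same length. A word of
length $L$ is holomorphic from $\D$ to $SO(3,\C)$ and is bounded there by $e^{CL}$. We recall that
\begin{equation}\label{conj}
W\exp(\wh z)W^{-1}=\exp(\wh{Wz})\qquad\text{for } W\in SO(3,\C),
\end{equation}
and that, when $\sum|z_i|$ is small enough,
\begin{equation}\label{bch}
\prod_i\exp(\wh z_i)=\exp(\wh z)\quad\text{with}\quad
\Big|z-\sum_i z_i\Big|\leqslant C\Big(\sum_i|z_i|\Big)^2 .
\end{equation}

\section{The Lie algebra generated by the control fields}\label{sec:lie}

Condition (H) is not used in this section or in the next one.

Let $\La$ be the real Lie algebra generated, for the cross product, by the coordinate maps
$b_1,\dots,b_r$ of $(\C^3)^r$. Its elements are polynomial maps from $(\C^3)^r$ to $\C^3$.
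We write $\La_d$ for the subspace of those of degree at most $d$, and $\La':=[\La,\La]$.
For $X\in\La$, we abbreviate $X(B_1(\theta),\dots,B_r(\theta))$ to $X(\theta)$.

Let $q_{ij}:=b_i\cdot b_j$, and let $\Xi$ be the finite family formed by the $b_i\times b_j$ and the
$b_i\times(b_j\times b_k)$. We call \emph{monomials} the $b_j$ and the products $q^\alpha\xi$,
where $q^\alpha$ is a product of $q_{ij}$'s and $\xi\in\Xi$.

\begin{Lem}\label{lem:alg}
The $q^\alpha\xi$ span $\La'$. For $X\in\La$, let $\|X\|$ be the least sum of the absolute values of the
coefficients in an expansion of $X$ into monomials. Then
$$\|X\times Y\|\leqslant C\|X\|\|Y\|,\qquad
|X(\theta)|\leqslant C^d\|X\|\quad\text{for } X\in\La_d,\ \theta\in\D .$$
If $t=\tr(\wh b_{j_1}\cdots\wh b_{j_n})$ and $X\in\La'$, then $tX\in\La'$ and
$\|tX\|\leqslant C^{n+1}\|X\|$. In particular, multiplication by a component of $\I$ is a bounded
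operator on $\La'$.
\end{Lem}

\noindent\textbf{Proof of Lemma \ref{lem:alg}:}
For every $3\times3$ matrix $A$, one has
\begin{equation}\label{trace}
(\tr A)\,x\times y=Ax\times y+x\times Ay+A^{T}(x\times y).
\end{equation}
With $A=\wh b_{j_1}\cdots\wh b_{j_n}$, this gives $t\La'\subset\La'$. The invariants are such traces, because
$\tr(\wh b_i\wh b_j)=-2q_{ij}$ and $\tr(\wh b_i\wh b_j\wh b_k)=-\det(b_i,b_j,b_k)$.
Hence $q^\alpha\xi\in\La'$.

The span of the $q^\alpha\xi$ is stable under every $\wh b_l$, since
$$b_l\times(b_i\times(b_j\times b_k))=q_{ik}\,b_l\times b_j-q_{ij}\,b_l\times b_k.$$
So it contains the brackets $\wh b_{j_1}\cdots\wh b_{j_p}b_j$ with $p\geqslant1$, and these span $\La'$.

Multiplication by $q^\alpha$ does not increase the norm on $\La'$. The first inequality therefore
reduces to finitely many brackets, and the second one is clear. The bound on $tX$ follows from
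(\ref{trace}) and the first inequality when $X\in\Xi$, and then for all $X\in\La'$. $\Box$

\begin{Lem}\label{lem:div}
There exist $\kappa_0\in(0,1/4]$, $d_*\geqslant4$, and a finite set $\mathcal H$ of elements
$H=\sum u_jb_j$ with $u\in\R^r$, $|u|=1$, with the following property. If $d\geqslant d_*$ and
$n=\lceil\kappa_0d\rceil$, then every $X\in\La_d$ can be written
$$X=X_0+\sum_{H\in\mathcal H}\wh H^{2n}X_H,$$
where $X_0\in\La_{d-n}$, $X_H\in\La_{d-2n}$ and $\|X_0\|+\sum_H\|X_H\|\leqslant C^d\|X\|$.
\end{Lem}

\noindent\textbf{Proof of Lemma \ref{lem:div}:}
It suffices to treat a monomial $q^\alpha\xi$ of degree larger than $d-n\geqslant d/2$.

Regard $q=(q_{ij})$ as an arbitrary complex symmetric matrix, and let $q(u):=\sum q_{ij}u_iu_j$.
To each basis $\beta$ of $\R^r$ made of unit vectors, associate the polynomial
$p_\beta:=\prod_{u\in\beta}q(u)$. The only common zero of these polynomials is $q=0$.
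By the Nullstellensatz, finitely many of them, say $p_{\beta_1},\dots,p_{\beta_A}$, generate an ideal
that contains all the products $q^{\alpha'}$ of some degree $e$. The coefficients can be taken real and homogeneous.

Using these relations repeatedly, we write $q^\alpha$ as a combination of products
$q^{\alpha'}p_{\beta_1}^{n_1}\cdots p_{\beta_A}^{n_A}$ of the same degree, with $|\alpha'|<e$.
The absolute values of the coefficients have sum at most $C^d$. If $\kappa_0$ is small and $d_*$ is large,
each of these products has an exponent $n_i\geqslant n$. So it has the form $p_\beta^nQ(q)$.

Write $\xi=b_i\times\zeta$ and $b_i=\sum_{u\in\beta}c_uH_u$, where $H_u:=\sum u_jb_j$. Since
$\wh H_u^{3}=-q(u)\wh H_u$, we get
$$p_\beta^nQ\,\xi=(-1)^n\sum_{u\in\beta}c_u\,\wh H_u^{2n}
\Big[\Big(\frac{p_\beta}{q(u)}\Big)^nQ\;H_u\times\zeta\Big].$$
The element in square brackets belongs to $\La_{d-2n}$ and has norm at most $C^d$. $\Box$

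\section{Linearized system along a tree}\label{sec:lin}

A \emph{tree of words} is a finite rooted tree with a word on each edge. Its length is the sum of the
lengths of these words. For a leaf $v$, let $W_v$ be the product, from left to right, of the words met
on the way from the root to $v$. For $c\in\R^r$, let $B(c):=\sum c_jB_j$.

Given vectors $c_v\in\R^r$, we form the product
\begin{equation}\label{tour}
U=\prod_vW_v\exp\big(\wh{B(c_v)}\big)W_v^{-1},
\end{equation}
with the leaves taken in depth-first order. After cancellations, each edge occurs twice.
So $U$ is a word whose length is at most twice that of the tree, plus $\sum|c_v|$. By (\ref{conj}) and
(\ref{bch}), its logarithm is $\sum_v W_vB(c_v)$ to first order.

\begin{Prop}\label{prop:tree}
For every $d\geqslant1$, there is a tree of words of length at most $2d$ with the following property.
For every $X\in\La_d$, there are vectors $c_v\in\R^r$ such that
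$$\sum_v|c_v|\leqslant e^{Cd}\|X\|,\qquad
\Big|X-\sum_vW_vB(c_v)\Big|\leqslant\tfrac12e^{-2d}\|X\|\quad\text{on }\D .$$
\end{Prop}

\begin{Cor}\label{cor:small}
There is $C_1\geqslant1$ such that the following holds for $d\geqslant1$ and $X\in\La_d$.

\textbf{(i)} If $\|X\|\leqslant e^{-C_1d}$, there is a word $\exp\wh Z$ of length at most $5d$ with
$|Z-X|\leqslant e^{-2d}\|X\|$ on $\D$.

\textbf{(ii)} If $\|X\|\leqslant e^{d}$, there is a word $\exp\wh Z$ of length at most $e^{Cd}$ with
$|Z-X|\leqslant e^{-d}$ on $\D$.
\end{Cor}

\noindent\textbf{Proof of Corollary \ref{cor:small}:}
For (i), take the word (\ref{tour}). The quadratic error in (\ref{bch}) is at most $e^{Cd}\|X\|^2$.
For (ii), apply (i) to $X/p$ with $p=\lceil e^{(C_1+1)d}\rceil$, and take the $p$-th power. $\Box$

\medskip
The proof of Proposition \ref{prop:tree} uses a variant of Hermite's interpolation formula. It
exchanges half of the degree of a power for a few exponentials.

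\begin{Lem}\label{lem:hermite}
Let $n,h\geqslant1$ be integers and $0<\tau\leqslant n$. There are real polynomials $Q_k$,
$0<|k|\leqslant h$, of degree less than $n$, such that
$$\Big|A^{2n}-\sum_ke^{k\tau A}Q_k(A)\Big|\leqslant(Cn/\tau)^{2n}e^{-hn}$$
for every matrix $A$ with $\tau|A|\leqslant n/100$. The absolute values of all their coefficients
have sum at most $(Chn/\tau)^{2n}$.
\end{Lem}

\noindent\textbf{Proof of Lemma \ref{lem:hermite}:}
Let $g(\zeta):=\prod_{k=1}^h(1-\zeta^2/k^2)$, let $p$ be the Taylor polynomial of $g^n$ of order $2n$
at $0$, and let
$$\Lambda(\zeta):=\frac{p(\zeta)}{\zeta^{2n+1}g(\zeta)^n}.$$
The principal part of $\Lambda$ at $0$ is $\zeta^{-2n-1}$. Its other poles are the integers $k$
with $0<|k|\leqslant h$, and their order is at most $n$. The residue theorem gives
\begin{equation}\label{residue}
\frac{(\tau A)^{2n}}{(2n)!}+\sum_ke^{k\tau A}\sum_{j<n}a_{kj}\frac{(\tau A)^j}{j!}
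=\frac1{2\pi i}\oint_{|\zeta|=2h}\Lambda(\zeta)e^{\zeta\tau A}d\zeta,
\end{equation}
where $a_{kj}:=\frac1{2\pi i}\oint_{|\zeta-k|=1/2}\Lambda(\zeta)(\zeta-k)^jd\zeta$ is real.

Since $\prod_k(1+k^{-2})<4$, we have $|p(\zeta)\zeta^{-2n}|\leqslant16^n$ for $|\zeta|\geqslant1/2$.
On the circle $|\zeta|=2h$ we have $|g|\geqslant3^h$. So the right-hand side of (\ref{residue}) has norm at most
$16^n3^{-hn}e^{hn/50}\leqslant16^ne^{-hn}$.

On the small circles, $|\Im\zeta|\leqslant1/2$ and $|\zeta|<h+1$. Hence
$|1-\zeta^2/j^2|^2\leqslant1+j^{-2}$ for $j>h$, and
$$|g(\zeta)|=\Big|\frac{\sin\pi\zeta}{\pi\zeta}\Big|\prod_{j>h}\Big|1-\frac{\zeta^2}{j^2}\Big|^{-1}
\geqslant\frac ch .$$
Thus $|a_{kj}|\leqslant(Ch)^n$. We conclude by multiplying (\ref{residue}) by
$(2n)!\,\tau^{-2n}\leqslant(2n/\tau)^{2n}$ and using $\sum_j\tau^j/j!\leqslant e^n$. $\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:tree}:}
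Let $K\geqslant3$ be a constant, to be fixed in the second step. Until then, $C$ and $c$ do not depend on $K$.

\emph{First step: The tree.}
Let $d_0:=d$. As long as $d_j\geqslant d_*$, we set
$$n_j:=\lceil\kappa_0d_j\rceil,\qquad d_{j+1}:=d_j-n_j,\qquad h_j:=\lceil Kd/n_j\rceil,$$
$$\mu_j:=1+2h_j\,\#\mathcal H,\qquad
\tau_j:=\frac{c\,n_j}{2^jh_j\,\mu_0\mu_1\cdots\mu_j}.$$
Here $c\leqslant1/2$ is such that $c|\wh H|\leqslant1/100$ on $\D$ for all $H\in\mathcal H$.
We have $2^{-j}d\leqslant d_j\leqslant(1-\kappa_0)^jd$. Hence $\mu_j\leqslant CK2^j$, and
\begin{equation}\label{logtau}
\log(h_jn_j/\tau_j)\leqslant C(j+1)^2\log K .
\end{equation}

Each vertex of depth $j$ has $\mu_j$ children. One edge carries the identity, and the other ones carry the words
$\exp(k\tau_j\wh H)$, for $H\in\mathcal H$ and $0<|k|\leqslant h_j$. The length of this tree is at most
$\sum_j\mu_0\cdots\mu_jh_j\tau_j\leqslant d$.

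\emph{Second step: Reduction of the degree.}
We place $X$ at the root. Suppose that $Y\in\La_{d_j}$ is placed at a vertex of depth $j$.
We decompose it by Lemma \ref{lem:div}, and apply Lemma \ref{lem:hermite} with $n_j,h_j,\tau_j$ and
$A=\wh H(\theta)$. This gives, on $\D$,
$$Y=Y_0+\sum_{H,k}\exp(k\tau_j\wh H)\,Q_k(\wh H)Y_H+\text{error}.$$
The elements $Y_0$ and $Q_k(\wh H)Y_H$ belong to $\La_{d_{j+1}}$. We place them at the corresponding children.

Let $\Gamma_j:=C^{d_j}(h_jn_j/\tau_j)^{2n_j}$. The norms of the new elements have sum at most
$\Gamma_j\|Y\|$, and the error is at most $\Gamma_je^{-Kd}\|Y\|$. By (\ref{logtau}),
$$\sum_j\log\Gamma_j\leqslant Cd\log K\sum_j(1-\kappa_0)^j(j+1)^2\leqslant Cd\log K .$$
There are at most $d$ levels, and the product of the words along any path is bounded by $e^{Cd}$ on $\D$.
So the elements $Y_v\in\La_{d_*}$ placed at the leaves satisfy
$$\sum_v\|Y_v\|\leqslant e^{Cd\log K}\|X\|,\qquad
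\Big|X-\sum_vW_vY_v\Big|\leqslant e^{(C\log K-K)d}\|X\| .$$
We fix $K$ so large that the last bound is at most $\frac14e^{-2d}\|X\|$.

\emph{Third step: The leaves.}
Each $Y_v$ is a combination of the brackets $\wh b_{j_1}\cdots\wh b_{j_p}b_j$, $0\leqslant p<d_*$,
with coefficients bounded by $C\|Y_v\|$. We replace each $\wh B_{j_i}$ by
$(\exp(t\wh B_{j_i})-I)/t$, where $t:=e^{-C'd}$, and we expand.

This attaches to each leaf a bounded number of edges, each of length at most $d_*t$. It multiplies the
coefficients by at most $Ct^{-d_*}$, and creates an error of at most $te^{Cd}\|X\|$. The tree of the
first step has $O(\log(d+1))$ levels and $\mu_j\leqslant C2^j$, so it has at most $e^{Cd}$ leaves.
For $C'$ large, the added length is therefore at most $d$, and the added error is at most
$\frac14e^{-2d}\|X\|$. $\Box$

\section{Ensemble controllability in logarithmic time}\label{sec:main}

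In this section we prove Theorem \ref{main}. Except in section \ref{sub:nec}, we assume (H).
By compactness, (H) also holds on $[-a,a]^m$ for some $a>1$. At each point of this cube, the vectors
$\xi(\theta)$, $\xi\in\Xi$, span $\R^3$. We take for $\D$ a complex neighborhood of this cube on which the
matrix $G:=\sum_\xi\xi\xi^T$ has a bounded inverse. Then
\begin{equation}\label{frame}
z=\sum_{\xi\in\Xi}(\xi\cdot G^{-1}z)\,\xi\qquad\text{on }\D,\text{ for all }z\in\C^3 .
\end{equation}

\subsection{Heuristic}

Corollary \ref{cor:small} corrects, in time $O(N)$, an error of size $e^{-N}$ whose degree is a small
multiple of $N$. We want to iterate such corrections. The danger is that each step may divide the width
of analyticity of the error by a constant, which would lead to a total time $N^C$.

To avoid this, we expand the error in a Fourier series whose variables are the rotation angles of some
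words $w_1,\dots,w_m$. The high frequencies are then produced by conjugating with powers of the $w_i$.
In the complex domain, these powers grow at the rate at which the Fourier coefficients decay. So the
loss of width can be made small, at a polynomial price.

The Fourier expansion needs a cutoff, which costs a fixed length in the real direction. We therefore
work in a coordinate in which $(-a,a)$ is infinitely long. A step that is followed by $\nu$ other steps
then needs expensive words $w_i$. Their length is subexponential in $\nu$, whereas the exponent $N$
required at that step is exponentially small in $\nu$ compared with the final one.

\subsection{One step of the iteration}

For $\lambda,s>0$, let
$R(\lambda,s):=\{y\in\C^m;\ |\Re y_i|\leqslant\lambda,\ |\Im y_i|\leqslant s\text{ for all }i\}$.
The constant $\eps_0>0$ below depends only on $m$ and is fixed in the proof of Proposition \ref{prop:step}.

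\begin{Def}\label{def:chart}
Let $3\leqslant\lambda\leqslant\ell$ and $s>0$ with $ms^2\leqslant1/10$. Set $\alpha_i:=\pi/2+y_i/\ell$.
A \emph{chart} on $R(\lambda,s)$, of scale $\ell$ and cost $L\geqslant1$, consists of a holomorphic map
$\Phi:R(\lambda,s)\to\D$ and of words $w_1,\dots,w_m,V$ of length at most $L$ such that, at $\theta=\Phi(y)$,
$$\tr w_i=1+2\cos\alpha_i,\qquad |w_i-\exp(\alpha_i\wh e_3)|\leqslant\eps_0,\qquad
|V-\exp(-\tfrac\pi2\wh e_2)|\leqslant\eps_0 .$$
\end{Def}

Given a chart, we regard functions of $\theta$ as functions of $y$.

\begin{Prop}\label{prop:step}
There are $\kappa\in(0,1)$ and $C>0$, independent of the chart, with the following property.
Let $0<\eta\leqslant s$ and $N\geqslant C\log(\ell/\eta)$. Let $E:R(\lambda,s)\to SO(3,\C)$ be holomorphic,
with $|E-I|\leqslant e^{-N}$. Then there is a word $U$ of length at most $C(L\ell/\eta)^mN$ such that
$$|EU^{-1}-I|\leqslant\tfrac12e^{-(1+\kappa)N}\quad\text{on }R(\lambda-3,s-\eta).$$
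\end{Prop}

In this subsection, we write $R:=R(\lambda,s)$ and $R':=R(\lambda-3,s-\eta)$. The letter $P$ stands for
any quantity bounded by $(\ell/\eta)^C$. Note that $\ell/\eta>9$.

\begin{Lem}\label{lem:fourier}
Let $f$ be holomorphic on $R$ with $|f|\leqslant1$, and let $d\geqslant1$. There are real numbers $c_k$,
$k\in\mathbb N^m$, such that
$$|c_k|\leqslant Ce^{d/10}e^{-s|k|/\ell},\qquad
\Big|f-\sum_kc_k\prod_i\cos(k_i\alpha_i)\Big|\leqslant Pe^{-2d}\quad\text{on }R'.$$
\end{Lem}

\noindent\textbf{Proof of Lemma \ref{lem:fourier}:}
Let
$$\chi(z):=\sqrt{d/\pi}\int_{|t|\leqslant\lambda-3/2}e^{-d(z-t)^2}dt.$$
For $|\Im z|\leqslant s$, we have $|\chi|\leqslant e^{ds^2}$. Moreover, $e^{ds^2-9d/4}$ bounds $|\chi|$
when $|\Re z|=\lambda$, and it bounds $|\chi-1|$ when $|\Re z|\leqslant\lambda-3$. So
$f_1:=f\prod_i\chi(y_i)$ is bounded by $e^{d/10}$ on $R$, and it differs from $f$ by at most $Ce^{-2d}$ on $R'$.

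The cosine is injective on the rectangle described by $\alpha_i$. We apply Cauchy's formula to $f_1$ in each of
the variables $\cos\alpha_i$, along the boundary of this rectangle. The kernel is
$\sin\beta\,d\beta/(\cos\alpha_i-\cos\beta)$, and it is bounded by $C\ell/\eta$ for $y\in R'$.
The terms that involve a vertical side are thus bounded by $Pe^{-2d}$. On the horizontal sides, where
$\Im\beta=\pm s/\ell$, we use the expansion
$$\frac{\sin\beta}{\cos\alpha-\cos\beta}=\mp i\Big(1+2\sum_{k\geqslant1}e^{\pm ik\beta}\cos(k\alpha)\Big).$$
This gives the coefficients and their bound. They are real by symmetry of the contour. $\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:step}:}
Let $\delta:=e^{-N}$, and write $E=\exp\wh z$ with $|z|\leqslant C\delta$. Let
$d:=\lfloor N/(2C_1)\rfloor$. By the assumption on $N$, each of the quantities $P$ below is at most $e^{d/10}$.

\emph{First step: Multiplication by cosines.}
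The eigenvalues $1,e^{\pm i\alpha_i}$ of $w_i$ are uniformly separated, and $w_i$ is bounded. Hence, for
$k\in\mathbb Z$,
\begin{equation}\label{powers}
|w_i^k|\leqslant Ce^{|k||\Im\alpha_i|},\qquad (w_i^k+w_i^{-k})(w_i-I)=2\cos(k\alpha_i)(w_i-I).
\end{equation}
Let $S:=(w_1-I)\cdots(w_m-I)$. It follows that
\begin{equation}\label{carrier}
\prod_i\cos(k_i\alpha_i)\,S=2^{-m}\sum\pm\, w_1^{n_1}\cdots w_m^{n_m},
\end{equation}
where the sum has $4^m$ terms, with $n_i\in\{\pm k_i,\ \pm k_i+1\}$.

The matrix $S_0:=\prod_i(\exp(\alpha_i\wh e_3)-I)$ has a bounded inverse $S_0^{+}$ on the plane spanned by
$e_1,e_2$. If $\eps_0$ is small enough, the vectors $SS_0^+e_1$, $SS_0^+e_2$ and $VSS_0^+e_1$ are uniformly
close to $e_1,e_2,e_3$. Expanding $z$ in this basis and using (\ref{frame}), we obtain
\begin{equation}\label{split}
z=\sum_{A\in\{I,V\}}\ \sum_{\xi\in\Xi}f_{A,\xi}\,AS\xi,
\end{equation}
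where the $f_{A,\xi}$ are scalar, holomorphic on $R$, and bounded by $C\delta$. In the next two steps,
$A$ and $\xi$ are fixed and $f:=f_{A,\xi}$.

\emph{Second step: Separation of fast and slow oscillations.}
We apply Lemma \ref{lem:fourier} to $f/(C\delta)$ and discard the terms for which some $k_i$ exceeds
$k_*:=2d\ell/\eta$. On $R'$, the total error on $f$ is at most $P\delta e^{-d}$.

Let $\tau:=\lfloor c_1d/L\rfloor+1$, where $c_1>0$ is a small constant. For $j\geqslant1$ and $0<\rho<\tau$, we have
$$\cos((j\tau+\rho)\alpha)=2\cos(j\tau\alpha)\cos(\rho\alpha)-\cos\big(((j-1)\tau+\tau-\rho)\alpha\big).$$
Iterating this identity in each variable, we get
\begin{equation}\label{twoscale}
\Big|f-\sum_jg_j\prod_i\cos(j_i\tau\alpha_i)\Big|\leqslant P\delta e^{-d}\ \text{ on }R',\qquad
g_j=\sum_\rho c_{j\rho}\prod_i\cos(\rho_i\alpha_i).
\end{equation}
Here $0\leqslant j_i\leqslant k_*/\tau$ and $0\leqslant\rho_i<\tau$. The mode $k$ contributes to $g_j$ only if
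$k_i\geqslant j_i\tau$ for all $i$, and then with a factor at most $2^m$. Therefore
\begin{equation}\label{gammaj}
\gamma_j:=\sum_\rho|c_{j\rho}|\leqslant P\delta e^{d/10}e^{-s\tau|j|/\ell}.
\end{equation}

\emph{Third step: The slow factors.}
We have $\cos(\rho_i\alpha_i)=(\tr w_i^{\rho_i}-1)/2$, and the word $w_i^{\rho_i}$ has length at most $c_1d$.
We expand these words in their Dyson series and apply Lemma \ref{lem:alg}. This gives
$$g_j\xi=\sum_{n\geqslant0}Y_n(\theta),\qquad Y_n\in\La_{n+3},\qquad
\|Y_n\|\leqslant C\gamma_j\frac{(Cc_1d)^n}{n!}.$$
Let $X_j:=\sum_{n\leqslant d-3}Y_n\in\La_d$. If $c_1$ is small enough, then
$$\|X_j\|+|g_j\xi|\leqslant Ce^{d/10}\gamma_j,\qquad |X_j-g_j\xi|\leqslant Ce^{-d}\gamma_j .$$
Since $\delta\leqslant e^{-2C_1d}$, we have $\|X_j\|\leqslant e^{-C_1d}$. Corollary \ref{cor:small} (i) gives a word
$U_j=\exp\wh Z_j$, of length at most $5d$, such that
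$$|Z_j-2^{-m}g_j\xi|\leqslant Ce^{-d}\gamma_j,\qquad |Z_j|\leqslant Ce^{d/10}\gamma_j .$$

\emph{Fourth step: The error.}
Consider all $A,\xi,j$, and all the terms of (\ref{carrier}) for $k=j\tau$. To each of them, associate the word
$W:=Aw_1^{n_1}\cdots w_m^{n_m}$ and the factor
$$WU_j^{\pm1}W^{-1}=\exp(\pm\wh{WZ_j}).$$
Let $U$ be the product of these factors, in any order.

On $R'$, (\ref{powers}) gives $|W|\leqslant Ce^{(s-\eta)\tau|j|/\ell}$. Together with (\ref{gammaj}), this yields
$\sum|W|\gamma_j\leqslant P\delta e^{d/10}$. From (\ref{carrier}), (\ref{split}) and (\ref{twoscale}), we deduce
$$\sum|WZ_j|\leqslant P\delta e^{d/5},\qquad \Big|z-\sum\pm WZ_j\Big|\leqslant P\delta e^{-9d/10}.$$
By (\ref{bch}), $|EU^{-1}-I|\leqslant\frac12\delta e^{-d/2}$ on $R'$. This is the required bound, with
$\kappa:=1/(8C_1)$.

\emph{Fifth step: The length.}
Each exponent $n_i$ takes at most $C(1+k_*/\tau)\leqslant CL\ell/\eta$ values, all of them in
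$[-k_*-1,k_*+1]$. There are at most $C(L\ell/\eta)^m$ factors, so the words $U_j^{\pm1}$ contribute at most
$C(L\ell/\eta)^md$ to the length.

We order the factors lexicographically in $(A,n_1,\dots,n_m)$. Between two consecutive factors, the common
left part of the conjugating words cancels. The exponent $n_i$ sweeps its range at most
$C(L\ell/\eta)^{i-1}$ times, and each sweep has length at most $Ck_*L$. The conjugating words thus
also contribute at most $C(L\ell/\eta)^md$. $\Box$

\subsection{Proof of Theorem \ref{main}: condition (H) is sufficient}

We use the following classical fact, which results from the two-constants theorem applied in each variable.
\begin{itemize}
\item[(A)] Let $f_n$ be holomorphic on a fixed complex neighborhood of a real cube, bounded by $e^{Cn}$ there
and by $Ce^{-cn}$ on the cube. Then $|f_n|\leqslant Ce^{-cn/2}$ on a smaller fixed complex neighborhood of the cube.
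\end{itemize}

\begin{Lem}\label{lem:approx}
Let $f$ be real analytic near $[-a,a]^m$. After shrinking $\D$, the following holds on $\D$ for all $n\geqslant1$.

\textbf{(i)} If $f$ is scalar, there is a real polynomial $p$, of degree at most $Cn$ and with coefficients bounded
by $e^{Cn}$, such that $|f-p\circ\I|\leqslant e^{-n}$.

\textbf{(ii)} If $f$ takes values in $\R^3$, there is $X\in\La'$, of degree at most $Cn$ and norm at most
$e^{Cn}$, such that $|f-X|\leqslant e^{-n}$. There is also a word $\exp\wh Z$ of length at most $e^{Cn}$ such that
$|f-Z|\leqslant e^{-n}$.
\end{Lem}

\noindent\textbf{Proof of Lemma \ref{lem:approx}:}
The map $\I$ is an analytic embedding near the cube. Using a tubular neighborhood, we write
$f=\tilde f\circ\I$, where $\tilde f$ is analytic near a finite union $K$ of closed cubes whose interior contains
$\I([-a,a]^m)$.

A function that is analytic near a compact subset of a real Euclidean space is approximated on it by polynomials
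of degree $n$ with error $Ce^{-cn}$. This is the Bernstein--Walsh--Siciak theorem \cite{Siciak}. Since $K$
contains a cube, the coefficients of these polynomials are bounded by $e^{Cn}$. Applying (A) to the differences
of consecutive polynomials, we obtain (i). Statement (ii) follows from (i), (\ref{frame}), Lemma \ref{lem:alg}
and Corollary \ref{cor:small} (ii). $\Box$

\medskip
Let $F$ be an analytic target. We choose $a>1$ so that $F$ is analytic near $[-a,a]^m$. By subdividing the
homotopy $F(t\theta)$, we write $F$ as a finite product of maps $\exp\wh f$ with $f$ analytic. We choose $\D$ so that
Lemma \ref{lem:approx} applies to these $f$, to the coordinates $\theta_i$, and to $e_1,e_2,e_3$. In particular,
\begin{equation}\label{rough}
\text{for every $n\geqslant1$, some word $U$ of length at most $e^{Cn}$ satisfies }|FU^{-1}-I|\leqslant e^{-n}\text{ on }\D .
\end{equation}

\emph{First step: The domains.}
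Let
$$\varphi(t):=\sinh\big(4\,\mathrm{artanh}(t/a)\big)=4\sum_{k\text{ odd}}k\,(t/a)^k,\qquad
\psi(z):=a\tanh\big(\tfrac14\,\mathrm{arsinh}\,z\big).$$
On the strip $|\Im z|\leqslant1/2$, the function $\psi$ is holomorphic with bounded derivative, and
$\varphi(\psi(z))=z$. The identity $1-|\tanh w|^2=\cos(2\Im w)/|\cosh w|^2$ shows that, on this strip,
\begin{equation}\label{tip}
|\psi(z)|/a\leqslant1-c(1+|z|)^{-1/2}.
\end{equation}
We let $\psi$ act on each coordinate of $\C^m$. We fix $s_*>0$ so small that $4ms_*^2\leqslant1/10$ and that $\psi$
maps $\{|\Im x_i|\leqslant2s_*\}$ into $\D$. For integers $\nu\geqslant0$, let
$$\ell_\nu:=\varphi(1)+5\nu,\qquad s_\nu:=s_*\Big(2-\frac1{\nu+1}\Big),\qquad R_\nu:=R(\ell_\nu,s_\nu).$$
Then $\Theta\subset\psi(R_0)$. For $\nu\geqslant1$, let $\eta_\nu:=s_\nu-s_{\nu-1}=s_*/(\nu(\nu+1))$.

\emph{Second step: For every $A>0$ and $\nu\geqslant1$, there are words $w_i=\exp\wh Z_i$ of length at most
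$\exp(C_A\nu^{2/3})$ such that}
\begin{equation}\label{wi}
\Big|Z_i(\psi(x))-\Big(\frac\pi2+\frac{x_i}{\ell_\nu}\Big)e_3\Big|\leqslant(\nu+1)^{-A}\quad\text{for }x\in R_\nu .
\end{equation}
Let $n:=\lceil A'\log(\nu+1)\rceil$, with $A'$ large, and let $K:=\lceil n\sqrt\nu\rceil$. Let $p$ and $X$ be the
approximations of $\theta_i/a$ and of $e_3$ given by Lemma \ref{lem:approx}, with error $e^{-n}$.
By (\ref{tip}), on $\psi(R_\nu)$ we have $|\theta_i|/a\leqslant1-c/\sqrt\nu$, and so $|p\circ\I|\leqslant1$.
The element
$$\Big(\frac\pi2+\frac4{\ell_\nu}\sum_{k\text{ odd},\ k\leqslant K}k\,(p\circ\I)^k\Big)X\in\La'$$
therefore differs from $(\pi/2+x_i/\ell_\nu)e_3$ by at most $CK^3e^{-cn}$. Its degree and the logarithm of its
norm are at most $CnK\leqslant C_A\nu^{2/3}$. Corollary \ref{cor:small} (ii) gives (\ref{wi}).

\emph{Third step: The charts.}
Let $\alpha_i:=\sqrt{Z_i\cdot Z_i}$, so that $\tr w_i=1+2\cos\alpha_i$. Let $y_i(x):=\ell_\nu(\alpha_i-\pi/2)$.
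For $A$ large enough, independently of $\nu$, we have $|y_i(x)-x_i|\leqslant\eta_\nu/(100m)$ on $R_\nu$.

By Cauchy's estimates and the contraction principle, each point $y$ of the set
$\tilde R:=R(\ell_\nu-1,s_\nu-\eta_\nu/4)$ has a unique preimage $x(y)$ in the polydisc of radius $\eta_\nu/8$
centered at $y$. This preimage is holomorphic in $y$. So $\Phi:=\psi\circ x$, the $w_i$ and a fixed word $V$ form a
chart on $\tilde R$, of scale $\ell_\nu$ and cost $\exp(C\nu^{2/3})$. Moreover,
$$\Phi(\tilde R)\subset\psi(R_\nu),\qquad
\psi(R_{\nu-1})\subset\Phi\big(R(\ell_\nu-4,\,s_\nu-3\eta_\nu/4)\big).$$

We apply Proposition \ref{prop:step} with $\eta=\eta_\nu/2$ and $E=FU^{-1}$. For some constant $C_2$, we obtain
the following statement. \emph{Let $N\geqslant C_2\log(\nu+1)$, and let $U$ be a word with
$|FU^{-1}-I|\leqslant e^{-N}$ on $\psi(R_\nu)$. Then there is a word $U'$ of length at most $\exp(C\nu^{2/3})N$ such that
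$|F(U'U)^{-1}-I|\leqslant e^{-(1+\kappa)N}$ on $\psi(R_{\nu-1})$.}

\emph{Fourth step: Conclusion.}
Let $\eps=e^{-N}$ be small, and let $N_\nu:=(1+\kappa)^{-\nu}N$. Let $J$ be the largest integer with
$N_J\geqslant C_2\log(J+1)$. Then $J\leqslant C\log N$ and $N_J\leqslant C\log(J+2)$.

By (\ref{rough}), a word of length at most $(\log N)^C$ has error at most $e^{-N_J}$ on $\psi(R_J)$. We apply the third
step for $\nu=J,J-1,\dots,1$. The resulting word has error at most $e^{-N}$ on $\Theta$, and its length is at most
$$(\log N)^C+N\sum_{\nu\geqslant1}\exp(C\nu^{2/3})(1+\kappa)^{-\nu}\leqslant CN .\quad\Box$$

\subsection{Proof of Theorem \ref{main}: the converse statements}\label{sub:nec}

Let $F$ be reachable in logarithmic time. Let $U_n$ be propagators of duration at most $Cn$ with
$|U_n-F|\leqslant e^{-n}$ on $\Theta$. By (A), applied to $U_{n+1}-U_n$, the sequence converges on a complex
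neighborhood of $\Theta$. So $F$ is analytic, and the derivatives of $U_n$ converge to those of $F$.

Suppose now that (H) fails. There are three cases.
\begin{itemize}
\item The $B_j(\theta_0)$ are collinear at some $\theta_0$. Then all the propagators fix a common axis at $\theta_0$,
and some constant target is out of reach.
\item We have $\I(\theta_0)=\I(\theta_1)$ with $\theta_0\neq\theta_1$. Then one rotation maps all the $B_j(\theta_0)$
to the $B_j(\theta_1)$, so $U(\theta_0)$ and $U(\theta_1)$ are always conjugate. A target with
$F(\theta_0)=I\neq F(\theta_1)$ is out of reach.
\item We have $d\I(\theta_0)v=0$ with $v\neq0$, and two fields are independent at $\theta_0$. Let $\rho(\theta)\in SO(3)$
be the frame obtained from these two fields by orthonormalization. The vectors $\rho^{-1}B_j$ are smooth functions of $\I$.
Hence $\partial_v(\rho^{-1}U\rho)(\theta_0)=0$ for every propagator, and so for every target that is reachable in
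logarithmic time. The target $\exp(((\theta-\theta_0)\cdot v)\,\wh e_3)$ does not satisfy this relation. $\Box$
\end{itemize}

\section{Optimal control time in Gevrey classes}\label{sec:gevrey}

A target is \emph{Gevrey of order} $\gamma\geqslant1$ if it is defined near $\Theta$ and satisfies
$|\partial^kF|\leqslant C^{|k|+1}(k!)^\gamma$ there. The case $\gamma=1$ is the analytic one.

\begin{thm}\label{gevrey}
Assume (H), and let $\gamma\geqslant1$.

\textbf{(i)} Every Gevrey target of order $\gamma$ satisfies
$T(F,\eps)\leqslant C(\log(1/\eps))^{1+m(\gamma-1)}$ for all small $\eps$.

\textbf{(ii)} Some Gevrey target of order $\gamma$ satisfies
$T(F,\eps)\geqslant c(\log(1/\eps))^{1+m(\gamma-1)}$ for all small $\eps$.
\end{thm}

\noindent\textbf{Proof of (i):}
By Theorem \ref{main}, we may assume $\gamma>1$. We choose $\D$ so that Lemma \ref{lem:approx} applies to the
$\theta_i$ and to $e_1,e_2,e_3$. Then every real entire vector field $f$ is a uniform limit on $\D$ of elements of $\La'$.
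By Corollary \ref{cor:small} (ii), $\exp\wh f$ is a uniform limit of words.

\emph{First step: Smoothing.}
On $\Theta$, the target is a finite product of maps $\exp\wh f$, where $f$ is Gevrey of order $\gamma$ and compactly
supported in $\R^m$. The Fourier transform of $f$ is bounded by $C\exp(-2c|v|^{1/\gamma})$. We truncate it to
$|v|\leqslant(AN)^\gamma$, and call $F_N$ the resulting product.

For such $v$, and for $\theta$ in the strip $\Sigma_N:=\{|\Im\theta|\leqslant c(AN)^{1-\gamma}\}$, we have
$|v||\Im\theta|\leqslant c|v|^{1/\gamma}$. Let $N':=(1+\kappa)N$. For $A$ large, it follows that
\begin{equation}\label{smoothing}
|F_N|\leqslant C\text{ on }\Sigma_N,\quad |F_{N'}-F_N|\leqslant Ce^{-3N}\text{ on }\Sigma_{N'},\quad
|F-F_N|\leqslant Ce^{-3N}\text{ on }\Theta .
\end{equation}

\emph{Second step: Iteration.}
We fix words $w_i=\exp\wh Z_i$, with $Z_i$ close to $(\frac\pi2+\frac{\theta_i}{2a})e_3$ on $\D$, and a word $V$.
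As in section \ref{sec:main}, the map $\theta\mapsto(\sqrt{Z_i\cdot Z_i}-\pi/2)_i$ has a holomorphic inverse $\Phi_0$ on
some $R(\lambda_0,s_0)$ with $\lambda_0\leqslant1$. Moreover, $\Theta\subset\Phi_0([-\lambda_\infty,\lambda_\infty]^m)$ for some
$\lambda_\infty<\lambda_0$.

Let $s:=(10m)^{-1/2}$, and set
$$N_j:=(1+\kappa)^jN_0,\qquad \ell_j:=A'N_j^{\gamma-1},\qquad \lambda_{j+1}:=\lambda_j-3/\ell_j .$$
If $A'$ and $N_0$ are large, then $\lambda_j\geqslant\lambda_\infty$ for all $j$, and
$\D_j:=\Phi_0(R(\lambda_j,s/\ell_j))$ is contained in $\Sigma_{N_j}$. The map $y\mapsto\Phi_0(y/\ell_j)$ defines a chart on
$R(\ell_j\lambda_j,s)$, of scale $\ell_j$ and of fixed cost.

We start from a word $U$ with $|F_{N_0}U^{-1}-I|\leqslant e^{-N_0}$ on $\D_0$. Suppose that
$|F_{N_j}U^{-1}-I|\leqslant e^{-N_j}$ on $\D_j$. We apply Proposition \ref{prop:step} with
$\eta:=s(1-(1+\kappa)^{1-\gamma})$, and then (\ref{smoothing}). This gives the same estimate at rank $j+1$, and adds
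at most $C\ell_j^mN_j\leqslant CN_j^{1+m(\gamma-1)}$ to the length. Summing this geometric sequence, and using the last
inequality in (\ref{smoothing}), we obtain (i). $\Box$

\medskip
\noindent\textbf{Proof of (ii):}
We compare metric entropies, in the manner of \cite{KT}. Let $N$ be a large integer and let
$T:=N^{1+m(\gamma-1)}$.

A propagator of duration at most $N$ is bounded by $1$ on $\Theta$ and by $e^{CN}$ on $\D$. We truncate its Chebyshev
series at degree $CN$ and round the coefficients. This covers these propagators by $\exp(CN^{m+1})$ sets of diameter
$e^{-3N}$, for the uniform norm on $\Theta$. A propagator of duration at most $T$ is a product of $\lceil T/N\rceil$ such
factors, and the errors add up. So the propagators of duration at most $T$ are covered by $\exp(CN^{1+m\gamma})$ sets of
diameter $e^{-N}$.

Let $\rho>0$, and consider the random target $F:=\exp(f\wh e_3)$, where
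$$f(\theta):=\sum_{k\in\mathbb N^m}\zeta_ke^{-\rho|k|^{1/\gamma}}\prod_i\cos(\pi k_i\theta_i).$$
The $\zeta_k$ are independent and uniformly distributed in a fixed interval, chosen so that $|f|\leqslant1$.
This target is Gevrey of order $\gamma$.

Suppose that $F$ lies within $e^{-N}$ of a given set of the covering. Then each $\zeta_k$ with
$\rho|k|^{1/\gamma}\leqslant N/2$ lies in a given interval of length $Ce^{-N/2}$. For large $N$, this event has probability at most
$\exp(-c\rho^{-m\gamma}N^{1+m\gamma})$, where $c$ does not depend on $\rho$. For $\rho$ small, the probability that
$T(F,e^{-N})<T$ is therefore at most $\exp(-N^{1+m\gamma})$. We conclude by the Borel--Cantelli lemma and the
monotonicity of $T(F,\cdot)$. $\Box$

\begin{rk}\label{rk:switch}
The words of length at most $e^N$ whose control has at most $N^{m\gamma}$ constant pieces depend on $O(N^{m\gamma})$ real
parameters, with a Lipschitz constant $e^{CN}$. They too are covered by $\exp(CN^{1+m\gamma})$ sets of diameter $e^{-N}$.
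Taking $\gamma=1$, we see that some analytic targets require more than $N^m$ pieces among words of length at most $e^N$,
although they are reached in time $O(N)$.
\end{rk}

\begin{rk}
For the imaging equation (\ref{mri}), the logarithmic order is optimal for every constant target with $Fe_3\neq e_3$.
Indeed, $\sigma\mapsto(U-F)e_3$ is entire, bounded by $2e^{CT}$ on a fixed disc, and equal to $e_3-Fe_3$ at $\sigma=0$.
If it is bounded by $\eps$ on an interval, the two-constants theorem gives $T\geqslant c\log(1/\eps)-C$.
\end{rk}

\section{Exact compensation, and systems with a drift}\label{sec:cons}

\subsection{Compensation to order $n$ in linear time}

A composite pulse of order $n$ must satisfy about $n^m$ equations. They can be solved exactly in time $O(n)$.

\begin{thm}\label{jets}
Assume (H). Let $F$ be an analytic target and let $\theta_0\in\Theta$. For every $n\geqslant1$, there is a word $U$ of length
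at most $Cn$ such that $U(\theta)-F(\theta)=O(|\theta-\theta_0|^{n+1})$ as $\theta\to\theta_0$.
\end{thm}

\noindent\textbf{Proof of Theorem \ref{jets}:}
Let $\mathcal J$ be the space of $\R^3$-valued jets of order $n$ at $\theta_0$. We denote by $|\cdot|_1$ the sum of the absolute values of the
Taylor coefficients. By (H), some $m$ components of $\I$ are local coordinates at $\theta_0$. We use (\ref{frame}) and
Taylor expansions in these coordinates. This shows that each monomial jet is the jet of an element of $\La'$ of degree at most
$Cn$ and norm at most $e^{Cn}$.

Let $d:=C'n$, with $C'$ a large integer. We apply Proposition \ref{prop:tree} to each of these elements, and extend the
coefficients $c_v$ linearly to $\mathcal J$. For $z\in\mathcal J$ with $|z|_1\leqslant\delta:=e^{-C''n}$, where $C''$ is large,
the word (\ref{tour}) has length at most $5d$. The jet $\mathcal Z(z)$ of its logarithm is continuous in $z$. By (\ref{bch}) and
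Cauchy's estimates,
$$|\mathcal Z(z)-z|_1\leqslant e^{Cn-2d}|z|_1\leqslant\tfrac12|z|_1 .$$
By Brouwer's theorem, the image of $\mathcal Z$ contains the ball of radius $\delta/2$.

Theorem \ref{main} and (A) give a word $U_0$ of length $O(n)$ such that the jet of the logarithm of $FU_0^{-1}$ lies in this
ball. We multiply $U_0$ on the left by the word (\ref{tour}) that has the same jet as $FU_0^{-1}$. $\Box$

\subsection{Systems with a drift and unbounded controls}

Consider the system
\begin{equation}\label{blochdrift}
\frac{\partial M}{\partial t}=\Big(B_0(\theta)+\sum_{j=1}^ru_j(t)B_j(\theta)\Big)\times M ,
\end{equation}
with analytic fields and piecewise constant controls of arbitrary size. The equation of \cite{BCR} is the case
$B_0=\omega e_3$, $B_1=e_1$, $B_2=e_2$. The next result also covers, for example, the fields (\ref{quad}) together with a static
field whose three components are all unknown.

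\begin{thm}\label{drift}
Assume that the family $(B_0,\dots,B_r)$ satisfies (H), and that $B_1$ and $B_2$ are independent at every point of $\Theta$.
Then every analytic target is reachable in logarithmic time for (\ref{blochdrift}) with unbounded controls.
Theorem \ref{gevrey} (i) also holds for this system.
\end{thm}

\noindent\textbf{Proof of Theorem \ref{drift}:}
By speeding up the control, any word in $B_1,\dots,B_r$ is approximated uniformly on $\Theta$ in an arbitrarily short time.

The unit vectors along $B_1\times B_2$ and $B_1\times(B_1\times B_2)$ are elements of $\Xi$ multiplied by continuous
functions of $q_{11},q_{12},q_{22}$. By the Weierstrass theorem and Corollary \ref{cor:small} (ii), the rotations
$\rho_1,\rho_2$ of angle $\pi$ about these two orthogonal axes are uniform limits of words in $B_1,B_2$. So is
$\rho_3:=\rho_1\rho_2$.

Since $I+\rho_1+\rho_2+\rho_3=0$, we have the spin echo identity
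$$\prod_{i=1}^3\rho_i\exp(t\wh B_0)\rho_i^{-1}=\exp(-t\wh B_0)+O(t^2).$$
By the Lie--Trotter formula, every word of length $L$ in $B_0,\dots,B_r$ is thus a uniform limit of propagators of
(\ref{blochdrift}) of duration at most $3L+1$. It remains to apply Theorems \ref{main} and \ref{gevrey} to the family
$(B_0,\dots,B_r)$. $\Box$

\section{Comparison}\label{sec:comp}

Let us compare three ways of obtaining an error $e^{-N}$ on an analytic target.

The bracket method of \cite{LK1,LK2} applies to any number of parameters. But it produces the monomials one at a time, and
a monomial of degree $N$ already takes about $2^N$ operations \cite[section 6]{BCR}.

The Fourier method of \cite[section 5]{BCR} sends one small pulse per mode, while the drift carries the system from one
mode to the next. Its analogue for several gradients is the excitation $k$-space of \cite{PNM}. A trajectory that visits the
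$N^m$ points of a lattice with fixed spacing takes a time of order $N^m$.

Our construction keeps these small pulses. As in Coron's return method \cite{Coron}, they are placed along a trajectory that
comes back to its starting point. The lattice is replaced by the leaves of a tree of length $O(N)$, which cluster like a Cantor
set. The resulting linear problem is exponentially ill conditioned. This does no harm, because the errors to be corrected are
exponentially small. That a short curve can control polynomials of several variables in this way is related to the existence of
non-pluripolar curves \cite{DF}.

Finally, the correction of small errors by short words is the principle of the Solovay--Kitaev algorithm \cite{DN} and of the
composite pulses of \cite{BHC}. There, the losses incurred at the successive steps accumulate into a power $N^C$ with $C>1$.
Here the domains shrink as in the classical analytic Newton schemes, but almost all the loss is assigned to the last steps.
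This is what keeps the exponent equal to one. The price is fast switching, which Remark \ref{rk:switch} shows to be unavoidable in
general, and constants that we have not tried to optimize.

\end{document}
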